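# The minimax regret of linear bandits with an estimated invariant subspace decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear contextual bandit in dimension $p$ that starts from $T_0$ logged rounds, during which the reward parameter has drifted within an $r$-dimensional residual subspace. Lazzaretto, Peters and Pfister (2026) bound the regret over $T$ further rounds by $\tilde O(r\sqrt T+r\lambda_0^{-1}T/\sqrt{T_0})$. Here $\lambda_0\le 1/p$ measures the coverage of the log, and the subspace is assumed to be estimated with error about $T_0^{-1/2}$. We reduce the factor $r\lambda_0^{-1}$ to $p^{1/4}\lambda_0^{-3/4}$ and prove that this is optimal for $r\ge2$. More generally, we determine the minimax regret up to logarithmic factors for every size of the subspace error, and find four regimes. We also give a polynomial-time algorithm that needs neither a subspace estimate nor an eigengap, and whose regret depends optimally on an identifiability constant of the instance.

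## 1 Introduction

In a linear contextual bandit, an agent repeatedly sees a context, picks an action and collects a reward whose mean is linear in a $p$-dimensional feature vector. Its regret is the reward lost by not knowing the linear parameter. For a fixed parameter and large action sets, the minimax regret over $T$ rounds is $p\sqrt T$ up to logarithms (Dani et al., 2008; Abbasi-Yadkori et al., 2011). When the parameter drifts, the usual remedy is to forget old data through windows, discounting or restarts (Cheung et al., 2019; Russac et al., 2019; Hu et al., 2026). All $p$ coordinates are then learned again and again.

Lazzaretto et al. (2026) avoid this when the drift is confined to a residual subspace of dimension $r$ whose features are uncorrelated with the remaining, invariant ones. This structure is the invariant subspace decomposition (ISD) of Lazzaretto et al. (2025). Their algorithm, ISD-linUCB, estimates the invariant part of the parameter from $T_0$ offline rounds and explores only the residual subspace. Suppose that the offline Gram matrix is at least $\lambda_0T_0I_p$ and that the subspace is estimated with error $\Delta=\tilde O(T_0^{-1/2})$. For features in the unit ball we have $\lambda_0\le1/p$, and their main result (Theorem 3) simplifies to

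$$\operatorname{Reg}_T=\tilde O\Big(r\sqrt T+\frac{r}{\lambda_0}\,\frac{T}{\sqrt{T_0}}\Big).\tag{1}$$

They show that the first term is necessary. The second term determines how much history is needed, and it comes without a lower bound. Later results on linear bandits with offline data (Chandak et al., 2026; Han et al., 2026; Zhou et al., 2026) concern logs generated by a single parameter, and we know of no improvement of (1). Appendix A gives a fuller comparison.

We show that, for $r\ge2$, the minimax regret in the setting of (1) is

$$\tilde\Theta\Big(\min\Big\{T,\ p\sqrt T,\ r\sqrt T+\frac{p^{1/4}}{\lambda_0^{3/4}}\,\frac{T}{\sqrt{T_0}}\Big\}\Big).\tag{2}$$

The offline term shrinks by the factor $r/(p\lambda_0)^{1/4}\ge r$. With known subspaces its coefficient would be $(p/\lambda_0)^{1/2}$. For $\lambda_0=p^{-2}$, for example, the coefficient is $rp^2$ in (1), $p^{7/4}$ in (2), and $p^{3/2}$ with known subspaces. So a subspace error of order $T_0^{-1/2}$ has an unavoidable polynomial cost.

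The paper makes three contributions.

1. We give an algorithm that attains (2), and we bound its regret for every $\Delta\in[0,1]$ (Theorem 2). Its key step is a new estimator of the invariant component, which shrinks, projects, and then undoes the shrinkage.
2. We prove a matching lower bound for every $\Delta$ (Theorem 3). The construction uses residual drift to make the logged rewards uninformative about the invariant component.
3. We remove the assumption that a subspace estimate is available, by means of a semidefinite program (Theorem 4).

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $[-n]=\{-n,\dots,-1\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_A^2=x^\top Ax$, $A^+$ is the pseudoinverse, and $\preceq$ is the Loewner order. All projections are orthogonal. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ is equality up to such constants. The notation $\tilde O,\tilde\Theta$ also hides logarithms. Throughout, $T\ge2$, $\eta\in(0,1/2]$ and $\iota=\log(pTT_0/\eta)$.

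## 2 Problem setting

In round $t\in[-T_0]\cup[T]$ a context $X_t$ arrives and an action $a_t\in[K]$ is chosen. With a known feature map $\varphi$ and $\varphi_t=\varphi(X_t,a_t)$, the reward is

$$R_t=\varphi_t^\top\gamma_t+\epsilon_t .$$

The parameters $\gamma_t$ are deterministic and unknown. Let $\mathcal H_t$ be the history before round $t$. We assume $\|\varphi(\cdot,\cdot)\|\le1$, $\|\gamma_t\|\le1$, and $\mathbb E[e^{u\epsilon_t}\mid\mathcal H_t,X_t,a_t]\le e^{u^2/2}$ for all $u\in\mathbb R$. Other constant bounds reduce to these by rescaling. For offline rounds put $\Sigma_t=\mathbb E[\varphi_t\varphi_t^\top\mid\mathcal H_t]$.

**Assumption 1 (ISD).** There are a projection $P$ of rank $r\ge1$ and a vector $\beta$ such that, with $Q=I_p-P$,

- (i) $Q\Sigma_tP=0$ for all $t\in[-T_0]$;
- (ii) $Q\gamma_t=\beta$ for all $t\in[-T_0]\cup[T]$.

The ranges of $P$ and $Q$ are the residual and invariant subspaces. In the notation of Lazzaretto et al. (2026), $r=p^{\rm res}$ and $\beta=\beta^{\rm inv}$. They phrase decorrelation through covariances, and their proof uses it in the form that the cross products of the logged features are independent and have mean zero. Condition (i) is the martingale form of that property. We do not need their maximality condition on the invariant subspace, or any distributional condition on online contexts.

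**Setting 1.** Assumption 1 holds. The agent receives $(\varphi_t,a_t,R_t)_{t\in[-T_0]}$ and then plays rounds $t\in[T]$, during which $\gamma_t=\gamma$ is constant. Its regret is

$$\operatorname{Reg}_T=\sum_{t=1}^T\max_{a\in[K]}\big(\varphi(X_t,a)-\varphi_t\big)^\top\gamma .$$

As in (1), the offline drift within the residual subspace is unrestricted and the upper bounds do not depend on $K$. Minimax statements refer to the worst case over finite $K$.

### 2.1 Concentration for sequentially collected data

We use two published inequalities. In both, $(\mathcal F_t)$ is a filtration.

**Lemma 1** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $x_t\in\mathbb R^p$ be $\mathcal F_{t-1}$-measurable, and let $\epsilon_t$ be $\mathcal F_t$-measurable and $1$-sub-Gaussian given $\mathcal F_{t-1}$. Let $\Lambda\succ0$ and $V_n=\Lambda+\sum_{t\le n}x_tx_t^\top$. With probability at least $1-\eta$, for all $n$,*

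$$\Big\|\sum_{t\le n}x_t\epsilon_t\Big\|_{V_n^{-1}}^2\le\log\frac{\det V_n}{\det\Lambda}+2\log\frac1\eta .$$

**Lemma 2** (Tropp, 2011, Section 2). *Let $Y_t$ and $A_t$ be symmetric $d\times d$ matrices, measurable with respect to $\mathcal F_t$ and $\mathcal F_{t-1}$ respectively, and bounded if $d>1$. Suppose $\mathbb E[e^{Y_t}\mid\mathcal F_{t-1}]\preceq I_d+A_t$. For each fixed $n$, with probability at least $1-\eta$,*

$$\sum_{t\le n}Y_t\preceq\sum_{t\le n}A_t+\log(d/\eta)\,I_d .$$

Tropp shows that $\operatorname{tr}\exp\sum_{t\le n}(Y_t-A_t)$ is a supermartingale whenever $\log\mathbb E[e^{Y_t}\mid\mathcal F_{t-1}]\preceq A_t$. The form above follows from $\log x\le x-1$ and Markov's inequality. If $Y_t$ is conditionally centred and $\|Y_t\|\le1$, then any $A_t\succeq\mathbb E[Y_t^2\mid\mathcal F_{t-1}]$ is admissible, because $e^y\le1+y+y^2$ for $y\le1$.

## 3 ISD-SupLinUCB algorithm

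For $\mathcal T\subseteq[-T_0]$ define

$$\hat\Sigma_{\mathcal T}=\sum_{t\in\mathcal T}\varphi_t\varphi_t^\top,\qquad \hat m_{\mathcal T}=\sum_{t\in\mathcal T}\varphi_tR_t,\qquad \Sigma_{\mathcal T}=\sum_{t\in\mathcal T}\Sigma_t,\qquad m_{\mathcal T}=\sum_{t\in\mathcal T}\Sigma_t\gamma_t .$$

We omit the subscript when $\mathcal T=[-T_0]$. The next two assumptions are those behind (1), except that the subspace error may have any size.

**Assumption 2.** Almost surely $\hat\Sigma\succeq\lambda_0T_0I_p$, for a known $\lambda_0>0$.

**Assumption 3.** The agent has a projection $\hat P$ of rank $r$ and a number $\Delta\in[0,1]$ such that $\|\hat P-P\|\le\Delta$ with probability at least $1-\eta$.

The estimate $\hat P$ may depend on the offline data in any way. We write $\hat Q=I_p-\hat P$. The confidence radii of ISD-linUCB also use $\lambda_0$ and $\Delta$. Our results are stated in terms of

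$$\xi=\sqrt{\frac p{\lambda_0T_0}},\qquad \mathcal E=\xi+\min\Big\{\sqrt{\frac{\xi\Delta}{\lambda_0}},\ \frac1{\lambda_0\sqrt{T_0}}\Big\}+\frac\Delta{\sqrt{\lambda_0}},\tag{3}$$

$$\mathcal R=\min\big\{T,\ p\sqrt T,\ r\sqrt T+\mathcal E\,T\big\}.$$

To estimate $\beta$, we run ridge regression on the whole log, project the result, and invert the ridge shrinkage. For $\mu\ge0$ let

$$\hat\theta_\mu=(\hat\Sigma+\mu T_0I_p)^{-1}\hat m,\qquad \tilde\beta_\mu=(I_p+\mu T_0\hat\Sigma^{-1})\,\hat Q\,\hat\theta_\mu .\tag{4}$$

With exact moments and $\hat Q=Q$, every $\mu$ would return $\beta$, since $Q$ commutes with $\Sigma$. The role of $\mu$ is to trade sampling noise against sensitivity to $\hat Q-Q$. Let $\mu_*=\min\{1,\lambda_0\xi/\Delta\}$, with $\mu_*=1$ if $\Delta=0$. We take $\hat\mu\in\{0,\mu_*\}$ to minimize the computable quantity

$$U(\mu)=\Delta\Big(1+\frac\mu{\lambda_0}\Big)\|\hat\theta_\mu\|+\min\Big\{\xi\|\hat\theta_\mu\|,\ \frac1{\lambda_0\sqrt{T_0}}\Big\}.$$

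The online phase is a layered elimination scheme in the style of Auer (2002) and Chu et al. (2011). It keeps all $p$ coordinates and penalizes the invariant ones heavily, an idea due to Valko et al. (2014) and Jun et al. (2019). We tie this penalty to the accuracy of each layer.

**Algorithm 1 (ISD-SupLinUCB).**

*Offline phase.* If $p\sqrt T\le r\sqrt T+\mathcal ET$, replace $\hat P$ by $I_p$ and set $\hat\beta=0$. Otherwise set $\hat\beta=\hat Q\tilde\beta_{\hat\mu}$.

*Online phase, with input $(\hat P,\hat\beta)$.* Put

$$k=\max\{1,\operatorname{rank}\hat P\},\quad S=\lceil\tfrac12\log_2T\rceil,\quad d=k\log(1+T),\quad \rho=1+\sqrt{2d+2\log(S/\eta)}.$$

Each layer $s\in[S]$ has a set of rounds $\Psi_s$, initially empty, and maintains

$$\Lambda_s=\hat P+4^{s+1}\hat Q,\qquad V_s=\Lambda_s+\sum_{i\in\Psi_s}\varphi_i\varphi_i^\top,\qquad \hat\gamma_s=\hat\beta+V_s^{-1}\sum_{i\in\Psi_s}\varphi_i(R_i-\varphi_i^\top\hat\beta).$$

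In round $t$, set $\mathcal A_1=[K]$ and, for $s=1,\dots,S$, do the following.

1. If some $a\in\mathcal A_s$ has $\|\varphi(X_t,a)\|_{V_s^{-1}}>2^{-s}$, play it, add $t$ to $\Psi_s$, and end the round.
2. Otherwise let $\mathcal A_{s+1}$ contain those $a\in\mathcal A_s$ for which $\varphi(X_t,a)^\top\hat\gamma_s$ is within $2\rho2^{-s}$ of its maximum over $\mathcal A_s$.

If the round has not ended, play any action in $\mathcal A_{S+1}$.

## 4 Regret analysis

Section 4.1 reduces the regret to a single offline estimation error, and Section 4.2 bounds that error. Section 4.3 gives the minimax rate. Section 4.4 treats the case where no subspace estimate is supplied.

### 4.1 Motivation: regret for a given invariant component

**Theorem 1.** *Consider Setting 1. Run the online phase with any projection $\hat P$ and any $\hat\beta$ in the range of $\hat Q$, both chosen before round $1$, and let $\delta=\|\hat Q\gamma-\hat\beta\|$. With probability at least $1-\eta$,*

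$$\operatorname{Reg}_T\le C\big(k\,\iota^{3/2}\sqrt T+\iota\,\delta T\big).$$

The algorithm does not use $\delta$, and no dimension factor multiplies $\delta T$. Treating $\delta$ as generic misspecification of a $k$-dimensional model would give $\sqrt k\,\delta T$ (Takemura et al., 2021). The proof is in Appendix B.1.

### 4.2 The effect of errors in the subspace decomposition

Define $D=\hat\Sigma Q-Q\hat\Sigma$ and $g=Q\hat m-\hat\Sigma\beta$. Under Assumption 1 both are sums of martingale differences. Since $(\hat\Sigma+\mu T_0I_p)Q\hat\theta_\mu=D\hat\theta_\mu+Q\hat m$, we have the identity

$$\tilde\beta_\mu-\beta=(I_p+\mu T_0\hat\Sigma^{-1})(\hat Q-Q)\hat\theta_\mu+\hat\Sigma^{-1}D\hat\theta_\mu+\hat\Sigma^{-1}g .\tag{5}$$

The difficulty is that the pooled least squares solution $\hat\theta_0$ need not resemble any $\gamma_t$. When $\Sigma_t$ and $\gamma_t$ move together, its norm can be of order $\lambda_0^{-1/2}$. This inflates the second term of (5). Shrinkage reduces that term but increases the first.

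**Lemma 3.** *Consider Setting 1 under Assumptions 2 and 3, and let $\lambda_0T_0\ge p\iota$. With probability at least $1-2\eta$, the estimate $\hat\beta=\hat Q\tilde\beta_{\hat\mu}$ satisfies*

$$\|\hat Q\gamma-\hat\beta\|\le C\sqrt\iota\,\min\big\{\mathcal E,\ (1+\|\hat\theta_0\|)(\xi+\Delta)\big\}.$$

*Proof sketch.* Up to logarithms, the last term of (5) is at most $\xi$ and the first two are at most $U(\mu)$. Moreover $\|\hat\theta_\mu\|\le C(\lambda_0+\mu)^{-1/2}$. The value $\mu_*$ balances $\Delta\sqrt\mu/\lambda_0$ against $\xi/\sqrt\mu$, while $\mu=0$ gives the other branch of the minimum in (3). The full proof is in Appendix B.2. ∎

The second bound in Lemma 3 shows that the estimator adapts to easy logs. If $\|\hat\theta_0\|=O(1)$, its error is $\tilde O(\xi+\Delta)$.

### 4.3 Complete regret analysis

**Theorem 2 (upper bound).** *Consider Setting 1 under Assumptions 2 and 3. With probability at least $1-3\eta$, Algorithm 1 satisfies $\operatorname{Reg}_T\le C\iota^{3/2}\mathcal R$.*

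*Proof.* The regret never exceeds $2T$. If $p\sqrt T\le r\sqrt T+\mathcal ET$, apply Theorem 1 with $k=p$ and $\delta=0$. Suppose the opposite inequality holds. If $\lambda_0T_0<p\iota$, then $2T\le2\sqrt\iota\,\xi T\le2\sqrt\iota\,\mathcal ET$ and we are done. Otherwise combine Theorem 1 with Lemma 3. ∎

Taking $\eta=1/T$ gives the same bound for the expected regret.

**Theorem 3 (lower bound).** *Let $2\le r\le p$, $0<\lambda_0\le1/(100p)$, $\Delta\in[0,1]$ and $T_0\ge12p\log p$. Let $\hat P$ project onto the first $r$ coordinates. For every algorithm there is an instance of Setting 1 that satisfies Assumption 2 and $\|\hat P-P\|\le\Delta$, on which $\mathbb E\operatorname{Reg}_T\ge c\,\mathcal R$.*

The hard instances also satisfy the conditions of Lazzaretto et al. (2026) that we dropped. Contexts are independent, the two parts of each action's feature vector are uncorrelated in every round, and the invariant subspace is maximal.

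*Proof sketch.* We let one residual coordinate of $\gamma_t$ change sign at random, and change the feature distribution along with it. Every round obeys Assumption 1. Yet after averaging over the unobserved signs, the law of the reward given the feature is the same for all candidate values of $\beta$. The agent can then learn $\beta$ only by locating a second residual direction from the features. If that direction has variance $\mu\ge p\lambda_0$, it can be tilted by an angle $\lambda_0\xi/\mu$ without detection, and the tilt moves $\beta$ by $\xi/\sqrt\mu$. Equating the angle with $\Delta$ gives $\sqrt{\xi\Delta/\lambda_0}$. The full proof is in Appendix C. ∎

The two theorems identify four regimes.

| Subspace error | Order of $\mathcal E$ |
|---|---|
| $\Delta\le\lambda_0\xi$ | $p^{1/2}\lambda_0^{-1/2}T_0^{-1/2}$ |
| $\lambda_0\xi\le\Delta\le\xi/p$ | $p^{1/4}\lambda_0^{-3/4}T_0^{-1/4}\Delta^{1/2}$ |
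| $\xi/p\le\Delta\le\xi/\sqrt p$ | $\lambda_0^{-1}T_0^{-1/2}$ |
| $\Delta\ge\xi/\sqrt p$ | $\lambda_0^{-1/2}\Delta$ |

Because $p\lambda_0\le1$, the value $\Delta=T_0^{-1/2}$ always lies in the second row, which gives (2). Up to logarithms, the regret $r\sqrt T$ is then reached once $T_0\ge T\sqrt p/(r^2\lambda_0^{3/2})$. The bound (1) requires $T_0\ge T/\lambda_0^2$.

### 4.4 Learning the decomposition

Assumption 3 is strong, since it presupposes that invariant and residual directions have been told apart. We now drop it, together with Assumption 2. The starting point is that Assumption 1 imposes *linear* moment conditions on the pair $(Q,\beta)$. For a symmetric matrix $Z$ and a vector $b$, define

$$\nu(Z,b)=\max_{\mathcal T}\frac{\max\{\|Z\Sigma_{\mathcal T}-\Sigma_{\mathcal T}Z\|,\ \|Zm_{\mathcal T}-\Sigma_{\mathcal T}b\|\}}{\sqrt{|\mathcal T|\,T_0}},$$

where $\mathcal T$ ranges over the nonempty intervals of $[-T_0]$. Then $\nu(Q,\beta)=0$. Define $\hat\nu$ in the same way from $\hat\Sigma_{\mathcal T}$ and $\hat m_{\mathcal T}$, and put $\ell=\log(6pT_0^2/\eta)$. Let $(\hat Z,\hat b)$ solve the semidefinite program

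$$\text{maximize }\operatorname{tr}Z\quad\text{subject to}\quad 0\preceq Z\preceq I_p,\quad\|b\|\le1,\quad\hat\nu(Z,b)\le10\sqrt{\ell/T_0}.\tag{6}$$

It has $O(T_0^2)$ constraints of size $O(p)$. Let $\hat Q$ project onto the eigenvectors of $\hat Z$ with eigenvalue at least $1/2$, and set $\hat P=I_p-\hat Q$ and $\hat\beta=(\hat Z\hat Q)^+\hat b$.

The *identifiability constant* $\kappa$ is the smallest number such that $\|Z\gamma-b\|\le\kappa\,\nu(Z,b)$ for all $(Z,b)$, and $\kappa=\infty$ if there is none. For adaptively collected logs it may be random.

**Theorem 4.** *(i) In Setting 1, run the online phase with the pair $(\hat P,\hat\beta)$ obtained from (6). With probability at least $1-2\eta$,*

$$\operatorname{Reg}_T\le C\iota^{3/2}\big(r\sqrt T+\kappa T/\sqrt{T_0}\big).$$

*(ii) Let $1\le r\le p$, $T_0\ge2p$ and $\kappa_0\ge6p$. Every algorithm has expected regret at least*

$$c\min\{T,\ p\sqrt T,\ r\sqrt T+\kappa_0T/\sqrt{T_0}\}$$

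*on some instance with residual dimension at most $r$ and $\kappa\le\kappa_0$.*

The procedure uses neither $r$ nor $\kappa$. The next result shows that $\kappa$ is finite exactly when the invariances of the log persist online, which is in essence the generalization condition of Lazzaretto et al. (2025). It also bounds $\kappa$ without any eigengap.

**Proposition 1.** *(a) Suppose $\Sigma\succ0$. Then $\kappa<\infty$ if and only if $Q'\gamma=\beta'$ for every projection $Q'$ and vector $\beta'$ with $\nu(Q',\beta')=0$.*

*(b) Let $\mathcal T_1,\dots,\mathcal T_n$ be offline intervals of length at least $T_0/n$. Suppose $\gamma_t=\gamma^{(i)}$ on $\mathcal T_i$ and $\Sigma_{\mathcal T_i}\succeq\lambda_0|\mathcal T_i|I_p$. Suppose also that*

$$\gamma=\gamma^{(1)}+\sum_j\omega_jW_j(\gamma^{(i_j)}-\gamma^{(1)}),$$

*where $W_j$ is a product of $k_j\ge0$ matrices of the form $\Sigma_{\mathcal T_i}/\|\Sigma_{\mathcal T_i}\|$. Then*

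$$\kappa\le\frac{2\sqrt n}{\lambda_0}\Big(1+\sum_j|\omega_j|(k_j+2)\Big).$$

Terms with $k_j\ge1$ allow the online parameter to move in directions along which no offline drift occurred. The proofs are in Appendices B.3 and C.4.

## 5 Conclusions

We have determined, up to logarithms, how the regret in the ISD model depends on the dimensions, the horizon, the length and coverage of the log, and the accuracy of the subspace estimate. At the accuracy assumed by Lazzaretto et al. (2026), the offline term does not depend on $r$ and scales as $\lambda_0^{-3/4}$.

Theorem 3 uses $r\ge2$, large action sets, and offline parameters that may switch in every round. We do not claim that the rate is optimal for $r=1$, for small $K$, or when the log is known to drift slowly.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
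- T. Armstrong and M. Kolesár. Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12, 2021.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3, 2002.
- K. Chandak, V. Tkachuk, X. Tan and C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.
- W. C. Cheung, D. Simchi-Levi and R. Zhu. Learning to optimize under non-stationarity. *AISTATS*, 2019.
- W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- T. Duong, Z. Wang and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
- Z. Han, R. Lin, Z. Ding and J. Zhang. Direction-aware offline-to-online learning in linear contextual bandits. arXiv:2604.24016, 2026.
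- J. He, D. Zhou and Q. Gu. Uniform-PAC bounds for reinforcement learning with linear function approximation. *NeurIPS*, 2021.
- Z. Hu, Y. Yao, J. Zhang and Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
- K.-S. Jun, R. Willett, S. Wright and R. Nowak. Bilinear bandits with low-rank structure. *ICML*, 2019.
- C. Kausik, K. Tan and A. Tewari. Leveraging offline data in linear latent contextual bandits. arXiv:2405.17324, 2024.
- H. Khosravi and X. Huo. Catching a moving subspace: low-rank bandits beyond stationarity. arXiv:2605.20269, 2026.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- M. Lazzaretto, J. Peters and N. Pfister. Invariant subspace decomposition. *JMLR* 26, 2025.
- M. Lazzaretto, J. Peters and N. Pfister. Invariance-based dynamic regret minimization. arXiv:2603.03843, 2026.
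- T. Maehara and K. Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.* 32, 2011.
- Y. Russac, C. Vernade and O. Cappé. Weighted linear bandits for non-stationary environments. *NeurIPS*, 2019.
- K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura and K. Kawarabayashi. A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*, 2021.
- J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16, 2011.
- M. Valko, R. Munos, B. Kveton and T. Kocák. Spectral bandits for smooth graph functions. *ICML*, 2014.
- V. Vu, J. Cho, J. Lei and K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. *NeurIPS*, 2013.
- A. Wigderson and D. Xiao. Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. *Theory of Computing* 4, 2008.
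- K. Zhou, Z. Wu, B. Li, W. Chen and F. Kong. Hybrid linear bandits with biased offline data. arXiv:2612.40103, 2026.

## A Further related works

**Linear bandits with offline data.** Chandak et al. (2026) obtain regret $\tilde O(k\sqrt T)$ when a fixed-design log covers all but $k$ directions and the parameter never changes. This is the stationary counterpart of our case $\Delta=0$. Zhou et al. (2026) allow one offline parameter within a known Euclidean distance of the online one, and Han et al. (2026) use direction-dependent bounds on this bias. Our second and third regimes arise from drift inside the log, which these models exclude.

**Latent and low-rank bandits.** Kausik et al. (2024) estimate an $r$-dimensional subspace from $N$ trajectories, each with a constant parameter. They obtain regret $\tilde O(\min\{p\sqrt T,\ r\sqrt T+T\sqrt{pr/N}\})$, with a lower bound that matches when the coverage constants are held fixed. Khosravi and Huo (2026) and Duong et al. (2026) learn subspaces by online exploration.

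**Techniques.** Layered schemes were combined with self-normalized bounds by He et al. (2021), and our handling of the error $\delta$ across layers follows Takemura et al. (2021). Trading variance against sensitivity to a misspecified moment condition is the theme of Armstrong and Kolesár (2021). Program (6) combines the use of approximately commuting matrices (Maehara and Murota, 2011) with the standard convex relaxation of projections (Vu et al., 2013). Lemma 4 below is the usual hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). The balanced design in Appendix C.2 uses the potential method of Wigderson and Xiao (2008).

## B Regret analysis: proofs

### B.1 Proof of Theorem 1

Condition on everything before round $1$.

*Size of the layers.* At any time let $n_s=|\Psi_s|$ and $L_s=\log(\det V_s/\det\Lambda_s)$. By Fischer's inequality, $\det V_s$ is at most the product of the determinants of its compressions to the ranges of $\hat P$ and $\hat Q$. The first compression has eigenvalues at most $1+T$. For the second we use $\log\det(I+A)\le\operatorname{tr}A$. Hence

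$$L_s\le d+\tfrac14n_s4^{-s}.$$

Each round added to $\Psi_s$ multiplies $\det V_s$ by more than $1+4^{-s}$, so $L_s\ge\frac34n_s4^{-s}$. Together these give

$$n_s\le2d\,4^s,\qquad L_s\le2d .\tag{7}$$

*Prediction error.* We have

$$\hat\gamma_s-\gamma=V_s^{-1}\Big(\sum_{i\in\Psi_s}\varphi_i\epsilon_i-\Lambda_s(\gamma-\hat\beta)\Big).$$

Since $V_s\succeq\Lambda_s$ and $\hat P\hat\beta=0$,

$$\|\Lambda_s(\gamma-\hat\beta)\|_{V_s^{-1}}\le\|\gamma-\hat\beta\|_{\Lambda_s}\le1+2^{s+1}\delta .$$

Membership of $t$ in $\Psi_s$ is decided before $\epsilon_t$ is drawn. So Lemma 1 applies to $x_t=\varphi_t\mathbf 1\{t\in\Psi_s\}$, with failure probability $\eta/S$. By (7), with probability at least $1-\eta$ we have $\|\hat\gamma_s-\gamma\|_{V_s}\le\rho+2^{s+1}\delta$ for all layers and times. On this event, whenever step 2 is executed in layer $s$,

$$|\varphi(X_t,a)^\top(\hat\gamma_s-\gamma)|\le\rho2^{-s}+2\delta\qquad\text{for all }a\in\mathcal A_s.\tag{8}$$

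*Regret in one round.* Let $M_s$ be the largest mean reward in $\mathcal A_s$. The empirical maximizer always survives step 2. If a true maximizer is eliminated, (8) shows that the empirical maximizer has mean at least $M_s-4\delta$. Thus $M_{s+1}\ge M_s-4\delta$.

Also by (8), every action in $\mathcal A_{s+1}$ has mean at least $M_s-4\rho2^{-s}-4\delta$. It follows that every action in $\mathcal A_s$, for $s\le S+1$, has regret at most $8\rho2^{-s}+4S\delta$. For $s=1$ this holds because $4\rho\ge2$.

*Summation.* By (7) and Cauchy–Schwarz, $\sum_sn_s2^{-s}\le\sum_s\sqrt{2dn_s}\le\sqrt{2dST}$. Rounds outside all $\Psi_s$ use $\mathcal A_{S+1}$, and $2^{-S}\le T^{-1/2}$. Therefore

$$\operatorname{Reg}_T\le8\rho\sqrt{2dST}+4\rho\sqrt T+4S\delta T .$$

The claim follows from $d\le Ck\iota$, $\rho\le C\sqrt{k\iota}$ and $S\le C\iota$. ∎

### B.2 Proof of Lemma 3

Sums run over $t\in[-T_0]$. Put $x_t=P\varphi_t$, $y_t=Q\varphi_t$ and $D_t=x_ty_t^\top-y_tx_t^\top$. Using $\beta=Q\gamma_t$,

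$$D=\sum_tD_t,\qquad g=\sum_t(y_t\epsilon_t-D_t\gamma_t).$$

Assumption 1(i) gives $\mathbb E[x_ty_t^\top\mid\mathcal H_t]=0$ and $\mathbb E[x_tx_t^\top+y_ty_t^\top\mid\mathcal H_t]=\Sigma_t$. Each of the first four steps below excludes an event of probability at most $\eta/4$.

*Step 1: the ridge solution.* Sub-Gaussianity implies $\mathbb E[e^{\epsilon_t^2/4}\mid\mathcal H_t]\le\sqrt2$. Since $\iota\le T_0$, Markov's inequality gives $\sum_t\epsilon_t^2\le CT_0$, and hence $\sum_tR_t^2\le CT_0$. For every $\mu\ge0$,

$$\|\hat\theta_\mu\|^2_{\hat\Sigma+\mu T_0I_p}=\hat\theta_\mu^\top\hat m\le\|\hat\theta_\mu\|_{\hat\Sigma}\Big(\sum_tR_t^2\Big)^{1/2}.$$

Consequently

$$\|\hat\theta_\mu\|_{\hat\Sigma}\le C\sqrt{T_0},\qquad\|\hat\theta_\mu\|\le C(\lambda_0+\mu)^{-1/2}.\tag{9}$$

*Step 2: comparing $\Sigma$ and $\hat\Sigma$.* Since $e^{-u}\le1-u/2$ on $[0,1]$, Lemma 2 applies with $Y_t=-\varphi_t\varphi_t^\top$ and $A_t=-\Sigma_t/2$. With Assumption 2 and $\lambda_0T_0\ge\iota$, it gives

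$$\Sigma\preceq2\hat\Sigma+2\log(4p/\eta)I_p\preceq C\hat\Sigma .\tag{10}$$

*Step 3: normalizing on one side.* Fix $w,z$ in the unit ball. By Cauchy–Schwarz,

$$(w^\top D_tz)^2\le\big[(w^\top x_t)^2+(w^\top y_t)^2\big]\big[(z^\top y_t)^2+(z^\top x_t)^2\big].$$

Both brackets are at most $1$, and the first has conditional mean $w^\top\Sigma_tw$. So $Y_t=w^\top D_tz$ satisfies

$$\mathbb E[e^{Y_t}\mid\mathcal H_t]\le1+w^\top\Sigma_tw .$$

The same holds for $Y_t=-w^\top D_t\gamma_t$. It also holds for $Y_t=w^\top y_t\epsilon_t$, by sub-Gaussianity and $e^{u/2}\le1+u$ on $[0,1]$.

Apply Lemma 2 with $d=1$ to these three sequences. Take a union bound over pairs $(w,z)$ from a $1/T_0$-net of the unit ball with at most $(3T_0)^p$ points. By Step 1, the three sums and $w^\top\Sigma w$ are $CT_0$-Lipschitz in $(w,z)$. Using (10), we obtain for all $w,z$ in the unit ball

$$\max\{w^\top Dz,\ w^\top g\}\le C(w^\top\hat\Sigma w+p\iota).$$

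For a unit vector $e$, choose $w=\sqrt{p\iota\lambda_0T_0}\,\hat\Sigma^{-1}e$. Then $\|w\|^2\le p\iota/(\lambda_0T_0)\le1$ and $w^\top\hat\Sigma w\le p\iota$. Hence

$$\|\hat\Sigma^{-1}D\|\le C\sqrt\iota\,\xi,\qquad\|\hat\Sigma^{-1}g\|\le C\sqrt\iota\,\xi .\tag{11}$$

*Step 4: normalizing on both sides.* Let $\vartheta=\sqrt{\iota/(\lambda_0T_0)}\le1$ and $Y_t=\vartheta(x_ty_t^\top+y_tx_t^\top)$. These matrices are conditionally centred and have norm at most $1$. Since $x_t\perp y_t$, we have $Y_t^2\preceq\vartheta^2(x_tx_t^\top+y_ty_t^\top)$. Lemma 2 with $A_t=\vartheta^2\Sigma_t$, followed by (10), gives

$$P\hat\Sigma Q+Q\hat\Sigma P\preceq B:=\vartheta\Sigma+\vartheta^{-1}\log(4p/\eta)I_p\preceq C\vartheta\hat\Sigma .$$

The matrix $B$ commutes with $P$. Cauchy–Schwarz for the positive semidefinite form $B-P\hat\Sigma Q-Q\hat\Sigma P$ therefore yields $|w^\top P\hat\Sigma Qz|\le\|Pw\|_B\|Qz\|_B$ for all $w,z$. As $D=P\hat\Sigma Q-Q\hat\Sigma P$,

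$$|w^\top Dz|\le\|Pw\|_B\|Qz\|_B+\|Qw\|_B\|Pz\|_B\le\|w\|_B\|z\|_B\le C\vartheta\|w\|_{\hat\Sigma}\|z\|_{\hat\Sigma}.$$

Take $w=\hat\Sigma^{-1}e$ with $\|e\|=1$, and $z=\hat\theta_\mu$. By (9),

$$\|\hat\Sigma^{-1}D\hat\theta_\mu\|\le\frac{C\sqrt\iota}{\lambda_0\sqrt{T_0}}.\tag{12}$$

*Step 5: conclusion.* Assume in addition that $\|\hat Q-Q\|\le\Delta$. Inserting (11) and (12) into (5) gives $\|\tilde\beta_\mu-\beta\|\le C\sqrt\iota\,(U(\mu)+\xi)$ for all $\mu\ge0$ simultaneously. Moreover,

$$\hat Q\gamma-\hat\beta=\hat Q(\beta-\tilde\beta_{\hat\mu})+(\hat Q-Q)P\gamma,$$

so $\|\hat Q\gamma-\hat\beta\|\le C\sqrt\iota\,(U(\hat\mu)+\xi+\Delta)$. By (9),

$$U(0)\le\frac{C\Delta}{\sqrt{\lambda_0}}+\frac1{\lambda_0\sqrt{T_0}},$$

$$U(\mu_*)\le C\Big(\frac{\Delta\sqrt{\lambda_0+\mu_*}}{\lambda_0}+\frac\xi{\sqrt{\mu_*}}\Big)\le C\Big(\frac\Delta{\sqrt{\lambda_0}}+\sqrt{\frac{\xi\Delta}{\lambda_0}}+\xi\Big).$$

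Thus $U(\hat\mu)\le C\mathcal E$. Also $U(\hat\mu)\le U(0)\le(\Delta+\xi)\|\hat\theta_0\|$. Since $\xi+\Delta\le\mathcal E$, both bounds follow. ∎

### B.3 Learning the decomposition

*Proof of Theorem 4(i).* Fix an interval $\mathcal T$ of length $n$ and let $\eta'=\eta/(3T_0^2)$. The martingale differences $H_t=\varphi_t\varphi_t^\top-\Sigma_t$ and $H_t\gamma_t$ have norm at most $1$. Their symmetric dilations have dimension at most $2p$.

If $\ell\le n$, apply Lemma 2 to $\sqrt{\ell/n}$ times each dilation, with $A_t=(\ell/n)I$. Each of the two sums over $\mathcal T$ then has norm at most $2\sqrt{n\ell}$ with probability at least $1-\eta'$. If $\ell>n$, this bound is trivial.

Next apply Lemma 1 with $\Lambda=nI_p$. Here $V_n\preceq2nI_p$ and $\log(\det V_n/\det\Lambda)\le1$, so $\|\sum_{t\in\mathcal T}\varphi_t\epsilon_t\|^2\le6n\ell$ with probability at least $1-\eta'$. By a union bound, with probability at least $1-\eta$, all intervals satisfy

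$$\max\{\|\hat\Sigma_{\mathcal T}-\Sigma_{\mathcal T}\|,\ \|\hat m_{\mathcal T}-m_{\mathcal T}\|\}\le5\sqrt{|\mathcal T|\ell}.$$

On this event $|\hat\nu(Z,b)-\nu(Z,b)|\le10\sqrt{\ell/T_0}$ whenever $\|Z\|\le1$ and $\|b\|\le1$. So $(Q,\beta)$ is feasible in (6), which gives $\operatorname{rank}\hat P\le2\operatorname{tr}(I_p-\hat Z)\le2r$. Furthermore $\nu(\hat Z,\hat b)\le20\sqrt{\ell/T_0}$, and therefore

$$\|\hat Q\gamma-\hat\beta\|=\|(\hat Z\hat Q)^+(\hat Z\gamma-\hat b)\|\le40\kappa\sqrt{\ell/T_0}.$$

Theorem 1 completes the proof. ∎

*Proof of Proposition 1.* (a) The function $\nu$ is a seminorm on a finite-dimensional space. Hence $\kappa<\infty$ if and only if $\nu(Z,b)=0$ implies $Z\gamma=b$. This proves necessity.

For sufficiency, note that $\nu(Z,b)=0$ means that $Z$ commutes with every $\Sigma_t$ and that $\Sigma_t(Z\gamma_t-b)=0$ for all offline $t$. Then $Z^+$ and the projection $Q'=Z^+Z$ also commute with every $\Sigma_t$. Multiplying the second condition by $Z^+$ shows $\nu(Q',Z^+b)=0$. Multiplying it by $I_p-Q'$ shows $\Sigma_t(I_p-Q')b=0$, so $b=Q'b$ because $\Sigma\succ0$. Thus $Z\gamma-b=Z(Q'\gamma-Z^+b)=0$.

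(b) Put $u=\sqrt n\,\nu(Z,b)/\lambda_0$. For $\mathcal T=\mathcal T_i$,

$$\Sigma_{\mathcal T}(Z\gamma^{(i)}-b)=(Zm_{\mathcal T}-\Sigma_{\mathcal T}b)-(Z\Sigma_{\mathcal T}-\Sigma_{\mathcal T}Z)\gamma^{(i)},$$

so $\|Z\gamma^{(i)}-b\|\le2u$. Each factor of $W_j$ has norm $1$, and its commutator with $Z$ has norm at most $u$. Hence $\|ZW_j-W_jZ\|\le k_ju$, and

$$\|ZW_j(\gamma^{(i_j)}-\gamma^{(1)})\|\le2k_ju+4u .$$

The triangle inequality gives the claim. ∎

## C Lower bound

We write $e_1,\dots,e_p$ for the standard basis and $\bar\delta=\min\{1,p/\sqrt T\}$. Noise is standard Gaussian unless stated otherwise. Offline rounds are specified through the law of the logged feature. When that law does not depend on the past, the context is the feature itself and all actions share it. Unused rounds have zero features and parameter $\beta$. Actions are duplicated so that all rounds have the same $K$.

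### C.1 Reduction to a hypercube

Let $J\subseteq[d]$, where $d\le p$ and $q=|J|\ge d/2$. For $v\in\{\pm1\}^J$ put $\bar v=q^{-1/2}\sum_{j\in J}v_je_j$. Two sign vectors are *neighbours* if they differ in one coordinate. In each online round, the actions are the points of $\{\pm d^{-1/2}\}^d\times\{0\}^{p-d}$, listed in uniformly random order.

**Lemma 4.** *For each $v$, consider a possibly random instance with online parameter $\gamma^\circ+\delta\bar v$. Suppose that $\gamma^\circ$ is a fixed vector vanishing on $J$ and that $\delta\le q/(4\sqrt T)$. If the laws of the offline data under any two neighbours are within total variation distance $1/4$, then every algorithm has $\mathbb E\operatorname{Reg}_T\ge\delta T/3$ on some instance of the family.*

*Proof.* Given the offline data, the Kullback–Leibler (KL) divergence between the online interactions under two neighbours is $2T\delta^2/(qd)\le1/8$. By Pinsker's inequality and the triangle inequality, the laws of the full history are within total variation distance $1/2$.

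Hence, for uniform $v$ and each $t\in[T]$ and $j\in J$, the sign of the $j$th coordinate of $\varphi_t$ differs from $v_j$ with probability at least $1/4$. The regret is a sum of nonnegative contributions from the coordinates, and each such mistake costs $2\delta/\sqrt{qd}$. The average regret is therefore at least $\frac12\delta T\sqrt{q/d}\ge\delta T/3$. ∎

Denote the three summands of $\mathcal E$ in (3) by $\mathcal E_1,\mathcal E_2,\mathcal E_3$. Then

$$\mathcal R\le\min\{T,r\sqrt T\}+T\sum_{i=1}^3\min\{\bar\delta,\mathcal E_i\}.\tag{13}$$

To prove Theorem 3, it suffices to give one family of instances for each of the four terms.

### C.2 Known subspaces

**Family I.** Let $P=\hat P$, $\beta=0$ and $n=\lfloor T_0/(2p)\rfloor\ge T_0/(4p)$. For each $j\in[p]$, the log contains two intervals of length $n$ on which $\varphi_t=\pm e_j$ with a uniform sign. We set $\gamma_t=0$, except that $\gamma_t=e_j$ on the second interval of each $j\le r$. Assumption 1 holds, the invariant subspace is maximal, and $\hat\Sigma=2nI_p\succeq\lambda_0T_0I_p$.

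Take $J=[r]$, $d=r$ and $\gamma=\delta\bar v$, where $\delta=\min\{1,r/(4\sqrt T)\}$. The log does not depend on $v$, so Lemma 4 gives regret at least $c\min\{T,r\sqrt T\}$.

This proves Theorem 3 when $r>p/2$. For Families II–IV, assume $2\le r\le p/2$ and set

$$J=\{r+1,\dots,p\},\qquad d=p,\qquad \lambda=12\lambda_0,\qquad N=\lceil T_0/3\rceil .$$

**A balanced design.** Assumption 2 must hold on every sample path, which we arrange as follows. Draw $N$ unit vectors in sequence, and let $W$ be the sum of the outer products of those drawn so far. By the Schur–Horn theorem, $e^{-W}$ has constant diagonal in some orthonormal basis. Draw the next vector $b$ uniformly from this basis and its negatives. Then $b$ has conditional second moment $I_p/p$. By the Golden–Thompson inequality,

$$\operatorname{tr}e^{-W-bb^\top}\le\operatorname{tr}e^{-W}-(1-e^{-1})\,b^\top e^{-W}b\le\Big(1-\frac1{2p}\Big)\operatorname{tr}e^{-W}.$$

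After $N$ steps, $\lambda_{\min}(W)\ge N/(2p)-\log p\ge T_0/(12p)$. So the features $\sqrt{p\lambda}\,b$ have norm at most $1$, conditional second moment $\lambda I_p$, and Gram matrix at least $\lambda_0T_0I_p$.

This design can be run with independent contexts, because only finitely many bases can occur. Let each context list the zero vector and all the signed, scaled bases in uniformly random order, and let the logging policy select the required entry. Each fixed action then has a centred, isotropic feature.

**The schedule.** Each of Families II–IV specifies pairs $(P_v,\beta_v)$ with $\|\beta_v\|\le1/8$, and the online parameter is $\beta_v$. The log has three parts, which fit because $r+1+2N\le T_0$.

1. There are $r+1$ rounds with zero features, in which $2(\gamma_t-\beta_v)$ runs through $0$ and an orthonormal basis of the range of $P_v$. These rounds reveal nothing and make the invariant subspace maximal.
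2. A *main block* of $N$ rounds depends on the family.
3. A *safety block* of $N$ rounds has $\gamma_t=\beta_v$. Its features are zero if the Gram matrix of the main block is at least $\lambda_0T_0I_p$. Otherwise they follow the balanced design.

Assumption 2 thus always holds, and the first and third parts satisfy Assumption 1.

**Family II.** Let $P_v=\hat P$ and $\beta_v=\delta\bar v$, and give the main block zero features. The KL divergence between neighbouring logs is $2N\lambda\delta^2/q\le48\delta^2/\xi^2$. With $\delta=c\min\{\bar\delta,\xi\}$, Pinsker's inequality and Lemma 4 give regret at least $cT\min\{\bar\delta,\mathcal E_1\}$.

If $\lambda_0T_0<2p$, this is already at least $cT\bar\delta\ge c\mathcal R$. We therefore assume $\lambda_0T_0\ge2p$ in Section C.3.

### C.3 Estimated subspaces

The next lemma shows that residual drift can imitate a nonlinear regression function.

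**Lemma 5.** *Let $\psi$ be a symmetric, finitely supported random vector with $\psi\perp e_2$ and $\|\psi\|^2\le1/2$, and let $G=\mathbb E[\psi\psi^\top]$. Let $F$ be an odd function with $|F|\le1/8$. Let $P$ be a projection that commutes with $G$ and fixes $e_2$, and let $Q=I_p-P$. Suppose that $\beta$ satisfies*

$$Q\beta=\beta,\qquad\|\beta\|\le1/8,\qquad G\beta=Q\,\mathbb E[\psi F(\psi)].$$

*Then there are two laws for one offline round, indexed by $z=\pm1$, with the following properties.*

- *(a) Each has centred features and satisfies the model and Assumption 1 with $(P,\beta)$.*
- *(b) Under their equal mixture, $\varphi=\psi+\chi e_2/2$ for an independent uniform sign $\chi$, and $R\in\{\pm1\}$ satisfies $\mathbb E[R\mid\varphi]=F(\psi)$.*

*Proof.* Put $f(\psi)=4(F(\psi)-\psi^\top\beta)$. This function is odd and $|f|\le1$. Given $z$, let the parameter be $\beta+ze_2/2$. Draw $\psi$, then a sign $\chi$ with $\mathbb E[\chi\mid\psi]=zf(\psi)$, and set $\varphi=\psi+\chi e_2/2$. Draw $R\in\{\pm1\}$ with mean

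$$\varphi^\top(\beta+ze_2/2)=\psi^\top\beta+z\chi/4 .$$

The feature and the parameter have norm at most $1$. The noise is $1$-sub-Gaussian by Hoeffding's lemma, and $\mathbb E\varphi=0$ by symmetry. With $y=\mathbb E[\psi f(\psi)]$,

$$\mathbb E[\varphi\varphi^\top]=G+\tfrac14e_2e_2^\top+\tfrac z2(ye_2^\top+e_2y^\top).$$

We have $Qy=4(Q\,\mathbb E[\psi F(\psi)]-G\beta)=0$, so this matrix commutes with $P$. This proves (a).

For uniform $z$, the pair $(z,\chi)$ has conditional probability $(1+z\chi f(\psi))/4$ given $\psi$. So $\chi$ is uniform and independent of $\psi$, and $\mathbb E[z\chi\mid\psi,\chi]=f(\psi)$. Therefore $\mathbb E[R\mid\varphi]=\psi^\top\beta+f(\psi)/4=F(\psi)$, which proves (b). ∎

**The main block.** Fix $\mu\in(0,1/2]$, $\omega\in\{0,1\}$ and $\tau\in[0,1/4]$. Put $v_j=0$ for $3\le j\le r$. With an independent uniform sign $\sigma$, define $\psi$ as follows.

- With probability $1/2$, let $\psi=\sigma\sqrt\mu\,e_1$.
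- For each $j\in\{3,\dots,p\}$ and $\zeta\in\{\pm1\}$, with probability $2\lambda(1+\tau\zeta v_j)$, let $\psi=\sigma(\omega e_1+\zeta e_j)/2$.
- Otherwise let $\psi=0$.

This is a valid law because $4\lambda(p-2)\le1/2$. Set $F(\sigma\sqrt\mu\,e_1)=-\sigma/8$, and $F=0$ elsewhere. The function $F$ does not depend on $v$, and $\mathbb E[\psi F(\psi)]=-\sqrt\mu\,e_1/16$.

The matrix $G_v=\mathbb E[\psi\psi^\top]$ vanishes on $e_2$ and equals $\lambda$ times the identity on $\{e_1,e_2,\bar v\}^\perp$. On the plane with basis $(e_1,\bar v)$ it equals

$$\begin{pmatrix}A&h\\h&\lambda\end{pmatrix},\qquad A=\frac\mu2+\omega\lambda(p-2),\qquad h=\omega\lambda\tau\sqrt q .\tag{14}$$

In both families below, this block has orthonormal eigenvectors

$$u_v=\cos\alpha\,e_1+\sin\alpha\,\bar v,\qquad w_v=-\sin\alpha\,e_1+\cos\alpha\,\bar v,$$

with eigenvalues $\lambda_+\ge\lambda_-$ respectively. We will check that $\alpha\in[0,\pi/4]$ and $\lambda_-\in[3\lambda/4,\lambda]$. Neither depends on $v$.

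Let $P_v$ project onto the span of $u_v,e_2,\dots,e_r$, and put

$$\beta_v=\frac{\sqrt\mu\,\sin\alpha}{16\lambda_-}\,w_v,\qquad\delta=\frac{\sqrt\mu\,\sin2\alpha}{32\lambda_-}.\tag{15}$$

Then $P_v$ commutes with $G_v$, and $\|P_v-\hat P\|=\sin\alpha$. Since $(I_p-P_v)e_1=-\sin\alpha\,w_v$, we have $G_v\beta_v=(I_p-P_v)\mathbb E[\psi F(\psi)]$. Finally, $\beta_v=\delta\bar v-\delta\tan\alpha\,e_1$ has the form required in Lemma 4, and $\|\beta_v\|\le\sqrt2\,\delta$.

Suppose $\delta\le c\bar\delta$ for a small constant $c$. Then Lemma 5 applies and $\delta\le q/(4\sqrt T)$. Draw independent uniform signs $z_t$, and use law $z_t$ in round $t$ of the main block. Every realization of these signs defines a valid instance.

After averaging over the signs, the rounds of the main block are i.i.d. By Lemma 5(b), their law depends on $v$ only through the law of $\psi$. For neighbours, the KL divergence between the main blocks is thus at most

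$$N\cdot4\lambda\tau\log\frac{1+\tau}{1-\tau}\le192\,\lambda_0T_0\tau^2 .$$

The averaged features have second moment $G_v+e_2e_2^\top/4\succeq\frac34\lambda I_p$. Apply Lemma 2 as in (10). With probability at least $7/8$, the smallest eigenvalue of the Gram matrix of the main block is at least

$$\tfrac38N\lambda-\log(8p)\ge\tfrac32\lambda_0T_0-p\ge\lambda_0T_0,$$

where we used $p\ge4$ and $\lambda_0T_0\ge2p$. On this event the safety block carries no information. By Pinsker's inequality and a coupling of the main blocks, neighbouring logs are within total variation distance $1/8+\tau\sqrt{96\lambda_0T_0}$.

Lemma 4 therefore gives regret at least $\delta T/3$ on an admissible instance, provided that, for a small universal $c$,

$$\sin\alpha\le\Delta,\qquad\tau\le c(\lambda_0T_0)^{-1/2},\qquad\delta\le c\bar\delta .\tag{16}$$

In the two remaining families, $c_0$ is a sufficiently small constant, and the constants hidden in $\asymp$ do not depend on it.

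**Family III.** If $\Delta\le\lambda_0\xi$, then $\mathcal E_2\le\mathcal E_1$ and Family II suffices. Otherwise put $\Delta'=\min\{\Delta,\xi/p\}$ and choose

$$\omega=1,\qquad\mu=\frac{\lambda_0\xi}{2\Delta'},\qquad\tau=c_0\min\Big\{\frac1{\sqrt{\lambda_0T_0}},\ \bar\delta\sqrt{\frac\mu p}\Big\}.$$

Then $p\lambda_0/2\le\mu\le1/2$ and $\xi/\sqrt{2\mu}=\mathcal E_2$. In (14) we have $\mu/2\le A\le25\mu$ and $A\ge\lambda q\ge2\lambda$.

The angle is determined by $\tan2\alpha=2h/(A-\lambda)$, so $\alpha<\pi/4$ and

$$\sin\alpha\le\tan\alpha\le\frac{2h}A\le\frac{48c_0\lambda_0\xi}\mu=96c_0\Delta'\le\Delta .$$

The smaller eigenvalue is $\lambda_-=\lambda-h\tan\alpha$, and $h\tan\alpha\le2h^2/A\le2\lambda\tau^2\le\lambda/4$, as required.

Next, $\sin2\alpha=2h/(\lambda_+-\lambda_-)$, and $A-\lambda\le\lambda_+-\lambda_-\le A+\lambda$. So $\sin2\alpha\asymp h/\mu$, and (15) gives

$$\delta\asymp\tau\sqrt{p/\mu}\asymp c_0\min\{\mathcal E_2,\bar\delta\}.$$

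Thus (16) holds, and the regret is at least $cT\min\{\bar\delta,\mathcal E_2\}$.

**Family IV.** Choose $\omega=0$, $\tau=0$ and $\mu=2\lambda$. The block (14) equals $\lambda I_2$, so $\lambda_-=\lambda$ and any angle is allowed. Take $\alpha=c_0\min\{\Delta,\sqrt{\lambda_0}\,\bar\delta\}$. By (15),

$$\delta\asymp\alpha/\sqrt{\lambda_0}=c_0\min\{\mathcal E_3,\bar\delta\}.$$

Again (16) holds, and the regret is at least $cT\min\{\bar\delta,\mathcal E_3\}$.

All four terms of (13) are now covered, which proves Theorem 3. ∎

### C.4 Proof of Theorem 4(ii)

We first show that Family I has $\kappa\le6p$. Write $\nu=\nu(Z,b)$. The first interval of coordinate $j$ gives $|b_j|\le2\sqrt p\,\nu$. For $j\le r$, the second gives $\|Ze_j-b_je_j\|\le2\sqrt p\,\nu$, so $\|Ze_j\|\le4\sqrt p\,\nu$. Hence

$$\|Z\gamma-b\|\le4\sqrt{pr}\,\nu+2p\,\nu\le6p\,\nu .$$

This family yields the lower bound $c\min\{T,r\sqrt T\}$.

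For the other term, take $J=[p]$, $d=p$ and $\gamma=\delta\bar v$, and put $u=6p/\kappa_0\le1$. Let the logged features be independent and uniform on $\{\pm e_1,\dots,\pm e_p\}$. Split the log into two intervals of length at least $T_0/3$, with parameters $0$ and $u\gamma$. Assumption 1 holds with $P=\bar v\bar v^\top$ and $\beta=0$.

The two intervals give $\|b\|\le\sqrt3\,p\nu$ and $\|uZ\gamma-b\|\le\sqrt3\,p\nu$. So $\|Z\gamma-b\|\le2\sqrt3\,p\nu/u$, and $\kappa\le\kappa_0$. The KL divergence between neighbouring logs is at most $2T_0u^2\delta^2/p^2=72T_0\delta^2/\kappa_0^2$.

With $\delta=c\min\{\bar\delta,\kappa_0/\sqrt{T_0}\}$, Lemma 4 yields the lower bound $c\min\{T,p\sqrt T,\kappa_0T/\sqrt{T_0}\}$. The larger of the two lower bounds is at least the one claimed. ∎
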